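# A Short Proof of Parameter-Free Optimal Rates for Nonlinear Semi-Norm Contractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic fixed-point methods such as average-reward $Q$-learning have mean operators that contract only in a semi-norm. Naskar, Thoppe, and Gupta (2025) studied these methods with $N$ agents, Markovian data, and the untuned stepsize $(t+1)^{-\alpha}$. They bounded the expected error of the Polyak–Ruppert average after $T$ steps by $O(\sqrt{\ln T/(NT)}+T^{-\alpha}\ln T)$. We give a short, self-contained proof of their theorem, using (i) one backward induction to bound the averaging weights and (ii) one telescoping sum to write the averaged error as a martingale plus a small remainder. The proof also removes the logarithm from the leading term and dispenses with their order hypothesis.

## 1 Introduction

Many learning algorithms seek the fixed point of a map that they can only sample. In Reinforcement Learning (RL), the standard examples are temporal-difference learning and $Q$-learning. Such methods take the form

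$$Q_{t+1}=Q_t+\alpha_t[h(Q_t,y_t)-Q_t],$$

where $(y_t)$ is a Markov chain. Under discounting, the stationary mean of $h$ contracts in a norm. In average-reward problems, one works instead with a *semi-norm* $\upsilon$, which may vanish on nonzero vectors.

A stepsize $c/t$ gives the optimal rate only when $c$ is large enough for the contraction factor, which is usually unknown. Polyak–Ruppert averaging avoids this tuning: one takes $\alpha_t=(t+1)^{-\alpha}$ and reports the mean $\bar Q_T$ of the iterates (Ruppert 1988; Polyak and Juditsky 1992). Li et al. (2023) analyzed this scheme for synchronous discounted $Q$-learning. Naskar, Thoppe, and Gupta (2025), henceforth NTG, treated semi-norm contractions with Markov noise and $N$ agents. Their main theorem states that

$$\mathbb E\,\upsilon(\bar Q_T-Q^*)\le \frac{C^{(1)}\sqrt{\tau_T}}{\sqrt{NT}}+\frac{C^{(2)}\ln T}{T^\alpha},\qquad T>t_*. \tag{1}$$

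Here $Q^*$ is the fixed point, $t_*$ is a burn-in time, and $\tau_T\ge1$ is a mixing time of order $\ln T$.

NTG expand the error in products of random matrices and control these by a blocking argument from Durmus et al. (2025). They adapt their noise estimate from a companion paper (Naskar et al. 2025). For the nonlinearity, they use a coordinate-wise sandwich and an auxiliary monotone norm.

A second line of work, aimed at Gaussian approximation, uses the Poisson equation (Li, Liang, and Zhang 2023; Liu 2025; Rubtsov et al. 2026; Liu 2026). The simplest related argument we know, and the closest to ours, is the remainder analysis of Liu (2026). It concerns single-agent discounted $Q$-learning, where the iterates are bounded and the noise at $Q^*$ is already a martingale difference. Table 1 compares the arguments.

| Reference | Scope | Linear part | Markov noise |
|---|---|---|---|
| NTG | Semi-norms, $N$ agents, untuned stepsize | Decay of random matrix products; bounds on their sums | Adapted from a companion paper |
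| Liu (2026) | Discounted $Q$-learning, one agent, problem-dependent stepsize offset | Decay of deterministic products; size and total variation of the weights | Noise at $Q^*$ split off; Poisson equation and summation by parts for the rest |
| **This paper** | Semi-norms, $N$ agents, untuned stepsize | One backward induction | One corrector for all the noise |

*Table 1: Estimates needed by the three arguments.*

The classical shortcut of dividing the recursion by $\alpha_t$ and summing by parts does not by itself give (1). It leaves a boundary term that NTG's raw-iterate hypothesis bounds only by $O(T^{\alpha/2-1}\sqrt{\ln T})$. This bound has no factor $N^{-1/2}$, and it exceeds $T^{-\alpha}\ln T$ in order when $\alpha>2/3$.

The **main contributions** are these.

1. We prove (1) for all $\alpha\in(1/2,1)$, uniformly in $N$. The argument rests on **one telescoping identity** and the orthogonality of martingale differences.
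2. We **remove the factor $\sqrt{\tau_T}$**, and our leading constant is linear in the inverse contraction gap.
3. We show that NTG's **order hypothesis is unnecessary**. Monotonicity plays no part in the proof.

Our constants are explicit, but differ from those tabulated by NTG. Some change is unavoidable, since the tabulated values cannot hold in every dimension (see the Appendix).

The ingredients have earlier sources. The averaging weights are those of Polyak and Juditsky (1992), and Kong and Srikant (2026) also treat such weights by recursion and induction. The corrector is a finite-horizon perturbed test function (Kushner and Yin 2003), a relative of Gordin's (1969) martingale approximation and of the Poisson-equation method (Benveniste, Métivier, and Priouret 1990). Bounding the nonlinearity by the squared raw error follows Li et al. (2023) and NTG. Our simplification comes from placing the averaging weights inside the corrector, after which only their size has to be estimated.

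## 2 Problem Setup and Our Goal

Let $\upsilon$ be a semi-norm on $\mathbb R^d$ with kernel $E$. Agent $i\in[N]$ has a measurable map $h_i:\mathbb R^d\times\mathcal Y\to\mathbb R^d$ and a Markov chain $(y^i_t)_{t\ge0}$ with stationary law $\eta_i$. The chains need not start in stationarity. The initial point $Q_0$ is square integrable, for instance deterministic, and $Q_0$ and the $N$ chains are mutually independent.

Let $H(Q):=\frac1N\sum_i\mathbb E_{y\sim\eta_i}h_i(Q,y)$. We assume that, for some $\beta\in[0,1)$,

$$\upsilon(H(Q)-H(Q'))\le\beta\,\upsilon(Q-Q')\qquad\text{for all }Q,Q'. \tag{2}$$

NTG assume that each agent's mean map is a contraction, which implies (2). Fix $Q^*$ with $H(Q^*)-Q^*\in E$. For $\alpha\in(1/2,1)$ and $\alpha_t=(t+1)^{-\alpha}$, the algorithm is

$$Q_{t+1}=Q_t+\alpha_t\Big[\frac1N\sum_{i=1}^Nh_i(Q_t,y^i_t)-Q_t\Big],\qquad \bar Q_T=\frac1T\sum_{t=0}^{T-1}Q_t. \tag{3}$$

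Our goal is to prove (1) with constants that depend on the problem parameters but not on $N$ or $T$.

## 3 Main Result and RL Applications

Section 3.1 gives the hypotheses and the theorem. Section 3.2 specializes them to $Q$-learning.

### 3.1 Parameter-Free Rates for the Iteration (3)

We first record two standard facts. The semi-norm $\upsilon$ is a norm on $\mathbb R^d/E$ (see, e.g., Chen et al. 2025). For a matrix $M$ with $ME\subseteq E$, we write $\upsilon(M)$ for its operator norm on this quotient. The second fact concerns martingales.

**Lemma 3.1.** *There is a constant $c_\upsilon\ge1$, depending only on $\upsilon$, such that every finite square-integrable martingale difference sequence $(X_k)$ in $\mathbb R^d$ satisfies*

$$\mathbb E\,\upsilon\Big(\sum_kX_k\Big)\le c_\upsilon\Big(\sum_k\mathbb E\,\upsilon(X_k)^2\Big)^{1/2}.$$

*Proof.* By equivalence of norms, choose an inner-product norm $|\cdot|$ on $\mathbb R^d/E$ and $c_\upsilon\geq 1$ with $|\cdot|\le\upsilon\le c_\upsilon|\cdot|$. Orthogonality gives $\mathbb E|\sum_kX_k|^2=\sum_k\mathbb E|X_k|^2$. Now apply Jensen's inequality. ∎

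Let $\mathcal F_t:=\sigma(Q_0,\ y^i_k: i\in[N],\,k<t)$. Let $\|\cdot\|$ be a norm with $\upsilon(x)=\min_{e\in E}\|x-e\|$. The following hypotheses are those of NTG.

**$\mathcal A_1$ (Local updates).** We have $h_i(Q,y)=b_i(Q,y)+A_i(Q,y)Q$. There are constants $C_A,C_b,C_*>0$ such that, for all $i,Q,Q',y$:

- (a) $A_i(Q,y)e=e$ for every $e\in E$;
- (b) $A_i(Q,y)Q\ge A_i(Q',y)Q$ in each coordinate;
- (c) $\|A_i(Q,y)\|\le C_A$ and $\|b_i(Q,y)\|\le C_b$;
- (d) $A_i(Q,y)=A_i(Q^*,y)$ and $b_i(Q,y)=b_i(Q^*,y)$ whenever $\upsilon(Q-Q^*)<C_*$.

**$\mathcal A_2$ (Mixing).** There are constants $C_E$ and $\rho\in(0,1)$ such that, for all $i$ and $s\ge t\ge0$,

$$\|\mathbb P(y^i_s\in\cdot\mid\mathcal F_t)-\eta_i\|_{\rm TV}\le C_E\,\rho^{s-t}.$$

We take $C_E\ge1$ without loss of generality.

**$\mathcal A_3$ (Raw iterates).** There is a constant $C_Q$ such that $\mathbb E\,\upsilon(Q_t-Q^*)^2\le C_Q\tau_t\alpha_t$ for all $t\ge t_*$. Here $\tau_t$ is the least positive integer $\tau$ with $\rho^\tau\le\alpha_t^2$.

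NTG fix a particular $t_*$. We allow any integer $t_*\ge1$.

**Theorem 3.2.** *Assume $\mathcal A_1$(a), (c), (d) and $\mathcal A_2$, and take the constants from Table 2. Then, for all $N,T\ge1$,*

$$\mathbb E\,\upsilon(\bar Q_T-Q^*)\le\frac{C_1}{\sqrt{NT}}+\frac{C_0}{T}\sum_{t=0}^{T-1}\big[\alpha_t+\mathbb E\,\upsilon(Q_t-Q^*)^2\big]. \tag{4}$$

*If $\mathcal A_3$ also holds, then, for all $T\ge2$,*

$$\mathbb E\,\upsilon(\bar Q_T-Q^*)\le\frac{C_1}{\sqrt{NT}}+\frac{C_2\ln T}{T^\alpha}. \tag{5}$$

| Constant | Value | Constant | Value |
|---|---|---|---|
| $\lambda$ | $1-\beta$ | $C_\xi$ | $2\sigma/C_*^2+2C_A/C_*$ |
| $\sigma$ | $C_b+C_A\upsilon(Q^*)$ | $C_{\rm burn}$ | $t_*(2+C_A)^{2t_*}\,\mathbb E[(\upsilon(Q_0-Q^*)+2\sigma)^2]$ |
| $m$ | $2C_E/(1-\rho)$ | $C_0$ | $K(2C_\xi+7mc_\upsilon S^2)$ |
| $K$ | $(2/\lambda)^{1/(1-\alpha)}$ | $C_1$ | $6mc_\upsilon\sigma/\lambda$ |
| $S$ | $1+\sigma+C_A$ | $C_2$ | $2C_0\big[C_{\rm burn}+\frac{1+mC_Q}{1-\alpha}\big]$ |

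*Table 2: Constants. Note that $m\ge2$ and $K\ge2/\lambda$.*

**Remark 3.3 (Recovering NTG's bound).** Since $\tau_T\ge1$ and $t_*\ge1$, inequality (5) implies (1) with $C^{(1)}=C_1$ and $C^{(2)}=C_2$. One can even prescribe any $C^{(1)}>0$, including NTG's value. Choose $T_0$ with $C^{(1)}\sqrt{\tau_{T_0}}\ge C_1$, and take $C^{(2)}=C_2+2C_1T_0^\alpha$ to cover $T<T_0$.

**Remark 3.4 (Dimension).** The dimension enters Table 2 only through $c_\upsilon$ and the parameters in the hypotheses. For $\|\cdot\|_\infty$, it is known that Lemma 3.1 holds with $c_\upsilon=O(\sqrt{\ln(2d)})$; see, e.g., Kar et al. (2026). The same is then true for the span semi-norm, which is the maximum norm of the $d^2$ coordinate differences. The proof below does not need these refinements.

### 3.2 Reinforcement Learning Applications

Consider finite state and action spaces and bounded rewards $\mathcal R_i$. Let $\pi_Q$ be the greedy policy of $Q$ under a fixed tie-breaking rule. NTG study two algorithms.

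**Synchronous average-reward $Q$-learning.** Here $\upsilon$ is the span semi-norm and $\|\cdot\|=2\|\cdot\|_\infty$. The vector $b_i(Q,y)$ collects the rewards along $J$-step rollouts under $\pi_Q$. The stochastic matrix $A_i(Q,y)$ selects the endpoints of these rollouts.

**Asynchronous discounted $Q$-learning.** Here $\upsilon=\|\cdot\|_\infty$, the discount factor is $\gamma$, and $y=(s,a,s')$. With $\mathbf 1_{(s,a)}$ denoting a coordinate vector,

$$b_i=\mathcal R_i(s,a)\mathbf 1_{(s,a)},\qquad A_i=I-\mathbf 1_{(s,a)}\big[\mathbf 1_{(s,a)}-\gamma\mathbf 1_{(s',\pi_Q(s'))}\big]^\top.$$

**Corollary 3.5.** *For either algorithm, assume (2), $\mathcal A_2$, and $\mathcal A_3$. Suppose that $Q^*$ has a unique maximizing action in each state. Then (5) holds.*

*Proof.* Conditions $\mathcal A_1$(a) and (c) hold with $C_A=1$. Let $g>0$ be a lower bound, over all states, on the gap between the best action value of $Q^*$ and any other. If $\upsilon(Q-Q^*)<g/2$, then $\pi_Q=\pi_{Q^*}$. Since $A_i$ and $b_i$ depend on $Q$ only through $\pi_Q$, condition (d) follows. ∎

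NTG make the same uniqueness assumption in their appendix.

## 4 Proof of Theorem 3.2

Fix $T$, and write $\Delta_t:=Q_t-Q^*$ and $\delta_t:=\upsilon(\Delta_t)$. We build a running forecast of $\sum_{t<T}\Delta_t$ and show that it is nearly a martingale. There are four steps:

1. Linearize the update at $Q^*$.
2. Forecast the effect of the current error on the remaining sum.
3. Forecast the effect of the future noise.
4. Add the two forecasts and telescope.

### Step 1 (Linearization)

Let $\ell_i(x,y):=h_i(Q^*,y)+A_i(Q^*,y)x$. For $e\in E$, conditions $\mathcal A_1$(a) and (c) give

$$\upsilon(A_i(Q,y)x)=\upsilon(A_i(Q,y)(x-e))\le C_A\|x-e\|.$$

Minimizing over $e$ shows that $\upsilon(A_i(Q,y))\le C_A$. Therefore,

$$\begin{aligned}\max\{\upsilon(h_i(Q^*+x,y)),\ \upsilon(\ell_i(x,y))\}&\le\sigma+C_A\upsilon(x),\\ \upsilon(\ell_i(x,y)-\ell_i(x',y))&\le C_A\upsilon(x-x').\end{aligned} \tag{6}$$

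Let $A:=\frac1N\sum_i\mathbb E_{y\sim\eta_i}A_i(Q^*,y)$ and $B_t:=(1-\alpha_t)I+\alpha_tA$. Define the noise and the linearization error by

$$\begin{aligned}\varepsilon^i_t(x)&:=\ell_i(x,y^i_t)-\mathbb E_{y\sim\eta_i}\ell_i(x,y),\\ \xi_t&:=\frac1N\sum_i\big[h_i(Q_t,y^i_t)-\ell_i(\Delta_t,y^i_t)\big]+H(Q^*)-Q^*.\end{aligned}$$

From now on, dropping the superscript $i$ means averaging over the agents; thus $\varepsilon_t=\frac1N\sum_i\varepsilon^i_t$. The stationary means of the $\ell_i(x,\cdot)$ average to $H(Q^*)+Ax$, so (3) becomes

$$\Delta_{t+1}=B_t\Delta_t+\alpha_t[\varepsilon_t(\Delta_t)+\xi_t]. \tag{7}$$

**Lemma 4.1.** *For all $t\ge0$,*

$$\upsilon(B_t)\le1-\lambda\alpha_t,\qquad \upsilon(\xi_t)\le C_\xi\delta_t^2,\qquad \upsilon(\Delta_{t+1}-\Delta_t)\le\alpha_t[2\sigma+(1+C_A)\delta_t].$$

*Proof.* If $\upsilon(x)<C_*$, then $h_i(Q^*+x,y)=\ell_i(x,y)$ by $\mathcal A_1$(d). For such $x$ we have $H(Q^*+x)-H(Q^*)=Ax$. Hence (2) and homogeneity give $\upsilon(A)\le\beta$, and the first bound follows.

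If $\upsilon(x)\ge C_*$, then (6) gives

$$\upsilon(h_i(Q^*+x,y)-\ell_i(x,y))\le2\sigma+2C_A\upsilon(x)\le C_\xi\upsilon(x)^2.$$

The left side vanishes for all other $x$, and $H(Q^*)-Q^*\in E$. This proves the second bound.

The third follows from (3), (6), and $\upsilon(Q^*)=\upsilon(H(Q^*))\le\sigma$. ∎

### Step 2 (Averaging Weights)

Define deterministic matrices backward in time by

$$P_T:=0,\qquad P_t:=I+P_{t+1}B_t,\qquad G_t:=\alpha_tP_{t+1}\qquad(0\le t<T).$$

They are polynomials in $A$, so they preserve $E$. Multiplying (7) by $P_{t+1}$ gives

$$\Delta_t+P_{t+1}\Delta_{t+1}-P_t\Delta_t=G_t[\varepsilon_t(\Delta_t)+\xi_t]. \tag{8}$$

**Lemma 4.2.** *We have $\upsilon(P_0)\le K$ and $\upsilon(G_t)\le g_t:=2/\lambda+K\alpha_t\le2K$.*

*Proof.* Let $p(t):=\frac2\lambda(t+K)^\alpha$. Since $K^{1-\alpha}=2/\lambda$, we have $p(0)=K$ and $p'\le1$ on $[0,\infty)$. Also, $\lambda\alpha_tp(t+1)\ge2$. Starting from $P_T=0$, backward induction gives

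$$\upsilon(P_t)\le1+(1-\lambda\alpha_t)\,p(t+1)\le p(t+1)-1\le p(t).$$

Finally, $p(t+1)\le\frac2\lambda(t+1)^\alpha+K$, so $\alpha_tp(t+1)\le g_t$. ∎

The shift $K$ plays the role of the stepsize offsets of Rubtsov et al. (2026) and Liu (2026). Here it appears only in the analysis.

### Step 3 (Noise Corrector)

For deterministic $x$, define

$$\begin{aligned}U^i_t(x)&:=\sum_{s=t}^{T-1}G_s\,\mathbb E[\varepsilon^i_s(x)\mid\mathcal F_t]&&(0\le t\le T),\\ D^i_t(x)&:=G_t\varepsilon^i_t(x)+U^i_{t+1}(x)-U^i_t(x)&&(0\le t<T).\end{aligned} \tag{9}$$

These are affine functions of $x$ with bounded random coefficients, so we may evaluate them at random points. Note that $U^i_T=0$.

**Lemma 4.3.** *For all $x,x'$,*

$$\begin{aligned}\upsilon(U^i_t(x))&\le mg_t[\sigma+C_A\upsilon(x)],\\ \upsilon(U^i_t(x)-U^i_t(x'))&\le mg_tC_A\,\upsilon(x-x'),\\ \upsilon(D^i_t(x))&\le3mg_t[\sigma+C_A\upsilon(x)].\end{aligned}$$

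*Moreover, the $NT$ vectors $D^i_t(\Delta_t)$, ordered first by $t$ and then by $i$, form a square-integrable martingale difference sequence.*

*Proof.* The vector $\mathbb E[\varepsilon^i_s(x)\mid\mathcal F_t]$ is the integral of $\ell_i(x,\cdot)$ against $\mathbb P(y^i_s\in\cdot\mid\mathcal F_t)-\eta_i$. By $\mathcal A_2$, this signed measure has absolute mass at most $2C_E\rho^{s-t}$, and these masses sum to at most $m$. Since $g_s\le g_t$ for $s\ge t$, the first two bounds follow from (6). The third follows from (6), (9), and $2+2m\le3m$.

The tower property gives $\mathbb E[D^i_t(x)\mid\mathcal F_t]=0$. By independence, the conditional expectation of a function of chain $i$ given its own past is unchanged if we also condition on $Q_0$ and on samples of other agents. It follows that the coefficients of $D^i_t$ are functions of $y^i_0,\dots,y^i_t$ alone. For the same reason, they have mean zero given $\mathcal F_t$ and $y^1_t,\dots,y^{i-1}_t$. Since $\Delta_t$ is $\mathcal F_t$-measurable, the vectors $D^i_t(\Delta_t)$ are martingale differences when the samples are revealed in the stated order. They are square integrable because $\|Q_{t+1}\|\le(1+C_A)\|Q_t\|+C_b$. ∎

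### Step 4 (Telescoping)

The forecast at time $t$ is

$$Z_t:=\sum_{s<t}\Delta_s+P_t\Delta_t+U_t(\Delta_t).$$

It ends at $Z_T=T(\bar Q_T-Q^*)$. By (8) and (9),

$$\boxed{Z_{t+1}-Z_t=D_t(\Delta_t)+G_t\xi_t+\big[U_{t+1}(\Delta_{t+1})-U_{t+1}(\Delta_t)\big].} \tag{10}$$

Let $r_t:=\alpha_t+\delta_t^2$ and $R:=\sum_{t<T}\mathbb E\,r_t$. Each of $\alpha_t$, $\alpha_t\delta_t$, and $\delta_t^2$ is at most $r_t$. Since $\alpha_0=1$, we also have $R\ge1$.

**The remainder.** Lemmas 4.1–4.3 give

$$\begin{aligned}\upsilon(Z_0)&\le K\delta_0+2mK(\sigma+C_A\delta_0)\le2mKS^2r_0,\\ \upsilon(G_t\xi_t)&\le2KC_\xi r_t,\\ \upsilon\big(U_{t+1}(\Delta_{t+1})-U_{t+1}(\Delta_t)\big)&\le2mKC_A\alpha_t[2\sigma+(1+C_A)\delta_t]\le2mKS^2r_t.\end{aligned} \tag{11}$$

**The martingale.** By Lemmas 4.2 and 4.3,

$$\upsilon(D^i_t(\Delta_t))\le3m\big[2\sigma/\lambda+K\sigma\alpha_t+2KC_A\delta_t\big].$$

Apply Lemma 3.1 to these $NT$ vectors and divide by $N$. Both $\sum_{t<T}\alpha_t^2$ and $\sum_{t<T}\mathbb E\,\delta_t^2$ are at most $R$, so Minkowski's inequality yields

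$$\begin{aligned}\mathbb E\,\upsilon\Big(\sum_{t<T}D_t(\Delta_t)\Big)&\le\frac{3mc_\upsilon}{\sqrt N}\Big[\frac{2\sigma}{\lambda}\sqrt T+K(\sigma+2C_A)\sqrt R\Big]\\ &\le C_1\sqrt{T/N}+3mc_\upsilon KS^2R.\end{aligned} \tag{12}$$

Summing (10) and using (11) and (12), we obtain $\mathbb E\,\upsilon(Z_T)\le C_1\sqrt{T/N}+C_0R$. Dividing by $T$ proves (4).

**The rate.** Now assume $\mathcal A_3$ and $T\ge2$. The last bound of Lemma 4.1 implies $\delta_{t+1}+2\sigma\le(2+C_A)(\delta_t+2\sigma)$. Hence $\sum_{t<t_*}\mathbb E\,\delta_t^2\le C_{\rm burn}$. For $t<T$, we have

$$\tau_t\le1+\frac{2\ln T}{\ln(1/\rho)}\le2m\ln T.$$

Since $\sum_{t<T}\alpha_t\le T^{1-\alpha}/(1-\alpha)$ and $1\le2\ln T$, it follows that

$$R\le C_{\rm burn}+\frac{(1+2mC_Q\ln T)\,T^{1-\alpha}}{1-\alpha}\le\frac{C_2}{C_0}\,T^{1-\alpha}\ln T.$$

Substituting this in (4) proves (5). ∎

## 5 Conclusions and Future Directions

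Identity (10) expresses the summed error as a martingale plus a remainder controlled by the stepsizes and the squared raw errors. The martingale has $NT$ increments, which accounts for both the optimal rate and the linear speedup. The semi-norm requires only a passage to the quotient space.

Steps 2–4 use the locally affine structure in $\mathcal A_1$(d) only through Lemma 4.1. They therefore also apply to smooth updates that satisfy the estimates of Step 1. Natural next questions are whether (10) gives comparably short proofs of high-probability bounds, and whether it extends to agents that communicate only intermittently.

## Appendix: Dependence of the Constants on the Semi-Norm

We explain why Table 2 cannot simply reproduce NTG's table of constants. Nothing here is used in the proof of Theorem 3.2.

NTG's values of $C^{(1)}$, $C^{(2)}$, and $t_*$ are built from three groups of quantities:

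- the parameters $\alpha,\beta,C_A,C_b,C_E,\rho,\upsilon(Q^*),\upsilon(Q_0-Q^*)$, together with a block length chosen from them;
- a ratio comparing $\|\cdot\|$ with a monotone norm;
- the constants $C_Q$ and $C_*$, which enter only through a factor $\max\{c,C_Q\}(C_b/C_*^2+C_A/C_*)$, where $c$ depends on the first group.

**Proposition A.1.** *With those tabulated values, (1) fails for some instance satisfying $\mathcal A_1$–$\mathcal A_3$.*

*Proof.* Take $N=1$, $\upsilon=\|\cdot\|_1$, $Q_0=0$, and $h_1(Q,y)=y$. Let the $y_t$ be independent and uniform on the $2d$ signed coordinate vectors. Then $Q^*=0$ and $\beta=0$. The norm is monotone, so the ratio above can be taken to be $1$. Assumptions $\mathcal A_1$ and $\mathcal A_2$ hold with $A_1\equiv0$, $C_A=C_b=C_E=1$, $\rho=1/2$, and $C_*=d$.

The numbers $v_t:=\mathbb E\|Q_t\|_2^2$ satisfy $v_1=1$ and $v_{t+1}=(1-\alpha_t)^2v_t+\alpha_t^2$. Since $(1-\alpha_t)\alpha_{t-1}\le\alpha_t$, induction gives $v_t\le\alpha_{t-1}\le2\alpha_t$ for $t\ge1$. Thus $\mathcal A_3$ holds with $C_Q=2d$. All the tabulated constants therefore stay bounded as $d\to\infty$. We can then fix $T>\max\{t_*,2\}$ so that the right side of (1) is below $1/4$ for every $d$.

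On the other hand, $\alpha_0=1$, so each $Q_t$ with $t\ge1$ is a convex combination of $y_0,\dots,y_{t-1}$. As $d\to\infty$, the vectors $y_0,\dots,y_{T-2}$ have distinct supports with probability tending to one. On that event, $\|\bar Q_T\|_1=(T-1)/T\ge1/2$. Hence (1) fails for large $d$. ∎

This example affects only the values of NTG's constants. Their rate in $N$ and $T$ holds by Theorem 3.2, where $c_\upsilon$ supplies the missing dependence on the semi-norm.
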